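# Contrasting Centralized and Decentralized Control under Almost Perfect Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Centralized Training for Decentralized Execution* rests on the hope that information available in training can be turned into good decentralized behavior. That hope seems safest when every agent sees nearly everything. We show that it fails even there. Consider two cooperating agents. One always sees the true state. The other also sees it, except that each observation is independently blank with probability $p$. For every fixed $0<p\le 1/2$, it is NEXP-complete to tell whether the optimal return is almost 1 or almost 0, although the centralized problem is an MDP. Even finding a joint policy that neither agent can improve by more than an inverse-polynomial amount is PSPACE-hard. So, unless complexity classes collapse, no critic can guarantee global or local optimality for actors of polynomial size. Unconditionally, both agents can need exponentially many memory states. If the fully informed agent is told when its teammate's observation is blank, the NEXP-complete problem becomes solvable in polynomial time.

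## 1 Introduction

Centralized Training for Decentralized Execution (CTDE) is the standard approach to cooperative multi-agent reinforcement learning, and its best-known instance trains decentralized actors with a centralized critic [3, 4]. Lyu, Xiao, Daley and Amato [1] found that centralized and decentralized critics give the same expected policy gradient, so that both lead to the same poor equilibria. They closed by asking whether centralized information can be used in some other way to steer the actors toward better joint policies.

No efficient method can do this in all Dec-POMDPs [5, 6]. The known hard instances, however, keep part of the state hidden from an agent for a long time, while popular benchmarks often have little partial observability [2]. For a single agent, informative sensors make short memories sufficient and make planning and learning quasi-polynomial [8, 9]. This suggests two hopes for teams in which *each* agent has a very good sensor: *a)* a suitable critic could lead the actors to a near-optimal policy, and *b)* failing that, it could lead them to a local optimum. We refute both, for arbitrarily small noise in the sensor of just one agent.

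First, we prove that approximating the optimal return remains NEXP-complete, with a gap of $1-2^{-n}$ against $2^{-n}$ (Theorem 1). One bit of acknowledgment per step during execution makes the same problem polynomial (Proposition 1).

Second, we prove that finding any approximate equilibrium is PSPACE-hard, even when the agents make only one decision (Theorem 2). Polynomial space also suffices.

Finally, we prove unconditional memory lower bounds (Theorem 3), derive the consequences for critics (Corollary 1), and extend the lower bounds to general noisy sensors (Theorem 4).

All the lower bounds come from one construction. The environment displays a test to both agents and then forgets it at a random time. The test is never secret, but slight uncertainty about *when* it was forgotten forces the agents to answer as if they had not seen it.

## 2 Related Work

The analysis of critics in [1] was extended to state-based critics in [2] and to critics on the state and the actor's memory in [13]. These works study the gradient that a critic supplies. We study which policies training with any critic can deliver. With full observability, independent policy gradient reaches an approximate equilibrium in polynomially many steps under a coverage condition [14].

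Dec-POMDPs are NEXP-complete even if the joint observation determines the state [5], and they are NEXP-hard to approximate [6]. They are polynomial if each agent sees the state exactly [7]. For informative but imperfect sensors, Golowich, Moitra and Rohatgi [8, 9] gave quasi-polynomial single-agent algorithms; see also [12]. Liu and Zhang [10] and Cai et al. [11] extended such guarantees to agents that share information during execution. Liu and Zhang also showed that equilibria are PSPACE-hard without sharing. Their observability condition concerns the joint observation, so it allows one agent to face an arbitrary POMDP. To our knowledge, neither of our hardness results was known when every agent's own sensor is informative.

Our chain of nearly indistinguishable histories is in the tradition of coordinated attack [15] and the electronic mail game [16]. Consensus game acceptors [17] encode computation in a single joint decision, but they use specially designed observations and require winning with certainty. Proposition 1 is a tabular version of the common-information argument for acknowledged links [18]. We also use probabilistically checkable proofs [19], routing networks [20, 21], the binary-search test for sortedness [22], the arithmetization of Shamir and Shen [23, 24], and Radner's argument for convex teams [26]. Lemma 3 is related to the soundness of two-prover proofs for PSPACE against no-signaling provers [25].

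## 3 Background

### 3.1 Dec-POMDPs

We consider two agents, a finite state set $\mathcal S$, action sets $\mathcal A_1,\mathcal A_2$ and a horizon $H$. Transitions and rewards are explicit rational tables, one for each timestep. Rewards are nonnegative, and the return of an episode is at most 1. At time $t$, agent $i$ receives an observation drawn from $O_i(\cdot\mid s_t)$ and then acts. Sensor noise is independent across agents and times. A policy maps the agent's own history to a distribution over actions.

**Notation.** $J(\pi)$ is the expected return and $J^*$ is its maximum over decentralized policies. $J^{c}$ is the maximum for one controller that sees the joint history. A joint policy is an *$\varepsilon$-equilibrium* if neither agent can raise $J$ by more than $\varepsilon$ by changing its own policy.

A policy has *$B$ bits of memory* if it chooses its action and its next $B$-bit memory, possibly at random, from the time, its current memory and its current observation. The length-$k$ histories of [1] use $O(k\log(|\mathcal S||\mathcal A_i|))$ bits in the model below.

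### 3.2 Dropout Teams

Let $p\in(0,1/2]$ be rational. In a *$p$-dropout team*, agent 2 observes $s_t$. Agent 1 observes $s_t$ with probability $1-p$ and a blank otherwise. Moving the clock into the state makes such a model time-homogeneous.

The joint observation reveals the state. Hence $J^c$ and the optimal centralized critic are those of an MDP. In the *acknowledged* version, agent 2 also learns, before acting, whether agent 1's current observation is blank.

Below, "polynomial" means polynomial in the input length and $1/p$.

### 3.3 Actors and Critics

An *actor* is a randomized circuit from local histories to actions. This covers recurrent networks and transformers of finite precision. We place no restriction on the critic. A training algorithm is given the whole model, so it can generate states, joint histories and any other centralized data.

## 4 Global Optimality Analysis

In this section, we show that acknowledged dropouts are easy and that unacknowledged dropouts are as hard as general Dec-POMDPs. We then illustrate the mechanism with a small game. Full proofs are in Appendix A.

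### 4.1 The Cost of One Missing Bit

**Proposition 1.** *Let $0<\varepsilon<1$ and $L=\lceil\log(H/\varepsilon)/\log(1/p)\rceil$. In an acknowledged $p$-dropout team, an $\varepsilon$-optimal joint policy with $O(\log(|\mathcal S|H))$ bits of memory can be computed in time $|\mathcal A_1|^{L}$ times a polynomial. For fixed $p$ and $|\mathcal A_1|$, this is polynomial in the model size and $1/\varepsilon$.*

Our lower bounds pass through short descriptions of exponentially large linear systems. A *periodic system* of dimension $m$ has unknown tables $F_P:\{0,1\}^m\to[0,1]$ and a list of equations, each imposed at every $x\in\{0,1\}^m$. Each side of an equation is a sum of terms of the form $1$, $x_j$ or $F_P(x\oplus d)$, with $j,P,d$ fixed. For uniform $x$, define

$$\operatorname{res}(F)=\mathbb E_x\,\Delta(x),\qquad \Delta(x)=\sum_{\text{equations}}|\text{left side}-\text{right side}|.$$

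An *exact solution* is a $\{0,1\}$-valued $F$ for which the two sides of every equation are always equal and in $\{0,1\}$.

A system is *normal* if every table has a color in $\{1,2,3\}$ and every equation $c$ can be written as

$$\sum_{i=1}^3\alpha_{c,i}\,F_{P_{c,i}}(x\oplus d_{c,i})=\psi_c(x_{j_c}).\tag{1}$$

Here $P_{c,i}$ has color $i$, $\alpha_{c,i}\in\{-1,0,1\}$ and $\psi_c:\{0,1\}\to\{0,1\}$. We also require that each equation, taken alone at one $x$, can be satisfied by three bits. Any periodic system can be made normal at polynomial cost (Appendix A.2).

**Lemma 1.** *Take a normal system with $M$ equations, a finite set $G$ with $\{0,1\}\subseteq G\subseteq[0,1]$, an integer $r\ge1$, and $T=4rm$. One can efficiently construct an uncontrolled Markov chain $s_1,\dots,s_T$ on at most $10M$ states and a loss $\ell(s_T,a,b)\in[0,20]$ with the following properties. Suppose that the agents watch the chain as in a $p$-dropout team and then choose $a,b\in G^3$.*

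*(a) If the system has an exact solution, some deterministic joint policy has expected loss $O(mM^2e^{-r/32})$.*

*(b) If some joint policy has expected loss $\lambda$, some $G$-valued $F$ has $\operatorname{res}(F)\le 12M(T+1)\sqrt{\lambda/p}$.*

**Lemma 2.** *For every language in NEXP, an input of length $n$ can be mapped in polynomial time to a normal system and a number $\delta\ge1/\mathrm{poly}(n)$ as follows. For members, the system has an exact solution. For non-members, every $\{0,1\}$-valued $F$ has $\operatorname{res}(F)\ge\delta$.*

**Theorem 1.** *For every language in NEXP, an input of length $n$ and a rate $p$ can be mapped in polynomial time to a $p$-dropout team with eight actions per agent, $H\le\mathrm{poly}(n,\log(1/p))/p$ and $J^c=1$, such that*

$$J^*\ge1-2^{-n}\ \text{ for members},\qquad J^*\le2^{-n}\ \text{ for non-members}.$$

*In particular, for every fixed $p$, distinguishing $J^*\ge0.99$ from $J^*\le0.01$ is NEXP-complete.*

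*Proof sketch.* We apply Lemma 1 with $G=\{0,1\}$ to the system of Lemma 2. The best expected loss is exponentially small for members and at least inverse-polynomial for non-members. We treat the loss as a probability of failure and repeat the game.

Since $\mathrm P\ne\mathrm{NEXP}$, the separation between Proposition 1 and Theorem 1 is unconditional.

### 4.2 The Signboard Game as an Intuitive Example

The equations $U+V=1$, $V+W=1$ and $W+U=1$ have no common solution in bits. A signboard shows a random one of them for $\tau$ steps, with $\tau$ uniform in $\{0,\dots,T\}$. For the remaining $T-\tau$ steps it shows only the name of one of that equation's variables. If an equation is showing at the end, the agents must agree on a solution of it. If a variable is showing, they need only agree on a bit.

With perfect observation the agents always win. They solve a displayed equation in a fixed way and answer 0 to a displayed variable.

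With dropouts, fix an equation and one of its variables, and follow agent 2's answer for that variable as $\tau$ decreases from $T$ to 0. If the answer changes between $\tau$ and $\tau-1$, agent 1 must tell these two sequences apart. They differ in one frame, which it misses with probability $p$. A perfect team therefore never changes its answer. But at $\tau=0$ the equation is never shown, so the answer depends only on the variable. A perfect team would thus solve all three equations at once.

For Lemma 1, the signboard also streams an $m$-bit index $x$. This lets polynomially many states test exponentially many equations.

## 5 Local Optimality Analysis

Actor-critic methods are usually expected to find only a local optimum. In this section, we show that this weaker goal is also intractable, and that small memories can prevent both goals.

### 5.1 Hardness of Every Equilibrium

**Lemma 3.** *For every language in PSPACE, the conclusion of Lemma 2 holds with "every $[0,1]$-valued $F$" in place of "every $\{0,1\}$-valued $F$."*

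**Lemma 4.** *In the game of Lemma 1, let $G=\{0,\theta,2\theta,\dots,1\}$ and let the return be $1-\ell/20$. Every $\theta^2$-equilibrium has expected loss within $70\theta$ of the minimum.*

**Theorem 2.** *For every language in PSPACE, an input and a rate $p$ can be mapped in polynomial time to a $p$-dropout team, a number $v$ and an inverse-polynomial $\varepsilon$, such that:*

- *for members, every $\varepsilon$-equilibrium has $J\ge v+\varepsilon$;*
- *for non-members, every joint policy has $J\le v$.*

*Only the last action of each agent matters in these teams. Conversely, in any Dec-POMDP, the actions and the value of some $\varepsilon$-equilibrium can be computed in space polynomial in the model size and $1/\varepsilon$. Distinguishing the two cases is therefore PSPACE-complete.*

*Proof sketch.* The loss of Lemma 1 is a convex quadratic in the actions. On a fine action grid, approximate equilibria are therefore almost globally optimal. The price is that the agents can now encode fractional tables. Lemma 3 shows that the fractional problem is still PSPACE-hard.

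### 5.2 Memory and Shadowed Equilibria

**Theorem 3.** *For every even $m\ge8$ and every $p$, there are $p$-dropout teams of size polynomial in $m$ and $1/p$ with the following properties.*

*(a) In the first, $J^*\ge1-2^{-m}$, but $J\le2^{-m}$ whenever at least one agent has at most $m/4-2$ bits of memory.*

*(b) In the second, for an inverse-polynomial $\varepsilon$, both agents need more than $m/4-2$ bits of memory in every $\varepsilon$-equilibrium.*

*Proof sketch.* We use a system that forces one table to equal the inner product of the two halves of $x$. Each agent must then compute this function while $x$ streams past.

The bound applies even to the agent that always sees the Markov state. Part (a) is an extreme form of the shadowed equilibria discussed in [1]. *Every* pair of small-memory policies is a $2^{-m}$-equilibrium with almost no return, because a unilateral deviation leaves one small-memory agent in place.

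## 6 Discussion

### 6.1 Consequences for Critics

**Corollary 1.** *Fix $p$ and consider all $p$-dropout teams.*

1. *If a randomized training algorithm, in time polynomial in the model size and $1/\varepsilon$, outputs actors that form an $\varepsilon$-equilibrium with probability at least $2/3$, then $\mathrm{PSPACE}=\mathrm{BPP}$.*
2. *If $\varepsilon$-equilibrium actors of such polynomial size always exist, then $\mathrm{PSPACE}=\mathrm{MA}$.*
3. *If polynomial-size actors with $J\ge0.1$ exist whenever $J^*\ge0.9$, then $\mathrm{NEXP}=\mathrm{MA}$.*

Here MA is the randomized analogue of NP. Items 2 and 3 do not mention training. They apply with exact critics, any use of centralized information, and unlimited training time. Unless these classes collapse, the closing question of [1] has a negative worst-case answer even under almost perfect observation.

### 6.2 Other Sensors

**Theorem 4.** *Suppose that, for each number of states, we can efficiently construct sensors such that for all $s\ne s'$,*

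$$\kappa\le \mathrm{TV}\big(O_1(\cdot\mid s),O_1(\cdot\mid s')\big)\le1-p,\qquad \kappa\le\mathrm{TV}\big(O_2(\cdot\mid s),O_2(\cdot\mid s')\big),\tag{2}$$

*where TV is total variation distance and $p,\kappa\ge1/\mathrm{poly}(|\mathcal S|)$. Then Theorems 1–3 and Corollary 1 hold for these sensors, except that in Theorem 1 we drop the claim $J^c=1$ and claim only that $H$ is polynomial.*

This covers independent dropouts for both agents. It covers a sensor that reports a uniformly random state with probability $p$. It also covers flipping each bit of a $\lceil\log_2|\mathcal S|\rceil$-bit state encoding with any fixed probability in $(0,1/2)$.

### 6.3 How Much Noise Is Needed

Following the optimal MDP policy, with arbitrary actions on blanks, loses at most $pH$. So dropouts are harmless when $p=o(1/H)$. The exponent is sharp. For any fixed $\eta>0$, taking $p=n^{-C}$ with $C$ large in Theorem 1 gives NEXP-hard instances with $p\le H^{-1+\eta}$.

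### 6.4 Scope

These are worst-case results, and they do not rank critics on benchmarks. Our equilibria allow deviations to arbitrary local policies. Gradient methods can still reach stationary points within a restricted class of actors. Theorem 2 uses inverse-polynomial $\varepsilon$ and polynomially many actions, and we leave open the case where either is constant.

## 7 Conclusion

We examined whether nearly perfect local observations allow centralized training to deliver good decentralized policies. There are three findings:

1. Arbitrarily small constant noise in one sensor restores the full NEXP-hardness of Dec-POMDPs.
2. It also makes local optimality PSPACE-hard and forces long memories, whatever the critic.
3. One acknowledgment bit per step removes the NEXP-hardness and the need for long memory.

General guarantees for CTDE therefore need more than informative sensors, such as assumptions on the dynamics, the rewards or communication during execution.

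## A Proofs

### A.1 Proposition 1: Acknowledged Dropouts

Cancel all rewards from the moment that $L$ consecutive blanks have occurred. This lowers the value of any policy by at most $Hp^L\le\varepsilon$, so it suffices to solve the modified problem exactly.

Call a non-blank observation a *delivery*. Let $W_t(s)$ be the optimal value of the problem that starts at time $t$ with a delivery of $s$. Fix a deterministic joint policy and any joint past ending in such a delivery. The continuation is a legal policy for that problem, so it earns at most $W_t(s)$. Both agents recognize the delivery and know $s$, so they can also attain $W_t(s)$.

Thus $W_t(s)$ is the maximum expected reward until the next delivery, plus $W$ at that delivery. Agent 1 sees only blanks during this stretch, so its behavior is a sequence of at most $L$ relevant actions. For each sequence, agent 2 faces a finite-horizon MDP. Enumerating the sequences, backward in $t$, computes all $W_t(s)$. The stretch before the first delivery is handled in the same way. Each agent stores only the time and state of the last delivery. ∎

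### A.2 Normal Form and Gates

**Normal form.** Replace each term $1$ or $x_j$, and each empty sum, by a new table $U$ with an equation $U=\psi(x_j)$. Compute each side by partial sums, using equations $U+V=W$, and equate the two results. Then make three copies of every table, one of each color. Equate copy 1 with copies 2 and 3, and use copy $i$ in position $i$ of each equation. Unused positions get coefficient 0 and any table of the right color. The resulting system is normal.

An exact solution extends to the new system, since its partial sums are bits. Conversely, given new tables, keep the color-1 copies of the original ones. By the triangle inequality, each original violation at $x$ is at most a sum of polynomially many new violations at fixed translates of $x$. Translation preserves the uniform distribution. So the original residual is at most a polynomial times the new residual.

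**Gates.** Encode a Boolean gate $W=g(U,V)$ by four new tables $I_{uv}$ and the equations

$$\sum_{u,v}I_{uv}=1,\qquad I_{10}+I_{11}=U,\qquad I_{01}+I_{11}=V,\qquad W=\sum_{g(u,v)=1}I_{uv}.\tag{3}$$

For bits $U,V,W$, these have a solution in bits exactly when $W=g(U,V)$.

### A.3 Lemma 1: The Signboard Construction

We work with any sensors satisfying (2). Dropout teams satisfy (2) with $\kappa=1/2$.

**The chain.** Divide the $T$ steps into $m$ phases of $4r$ steps. Define two kinds of state sequence.

- The *equation path* $E(c,x)$ shows $(c,x_j,w)$ throughout phase $j$. Here $w=x_{j_c}$ if $j\ge j_c$, and $w=0$ otherwise.
- The *table path* $V(P,y)$ shows $(P,y_j)$ throughout phase $j$.

Draw an equation $c$, a point $x$, a color $i$ and a time $\tau\in\{0,\dots,T\}$, independently and uniformly. The state sequence $\omega_{c,x,i,\tau}$ follows $E(c,x)$ at times $t\le\tau$ and $V(P_{c,i},x\oplus d_{c,i})$ at times $t>\tau$. At most $4M+6M$ states occur.

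This process is Markov. From an equation state at time $t<T$, it switches with probability $1/(T+1-t)$, and the color $i$ is then uniform. A switch inside phase $j$ adds bit $j$ of $d_{c,i}$ to the displayed bit, modulo 2. At the start of a phase, the displayed bit is uniform and independent of the past. The cell $w$ is copied from the displayed bit at the start of phase $j_c$.

**The loss.** If $s_T$ names a table of color $i$, let $\ell=(a_i-b_i)^2$. If $s_T=(c,\cdot,w)$, let

$$\ell=\|a-b\|_2^2+\Big(\sum_i\alpha_{c,i}b_i-\psi_c(w)\Big)^2\le 3+16.$$

On every path $\omega_{c,x,i,\tau}$, we have $\ell\ge(a_i-b_i)^2$.

**Proof of (a).** Split each phase into four blocks of $r$ steps. For each pair of states, an agent fixes a set of observations whose probabilities under the two states differ by at least $\kappa$. In each block it outputs a state that matches the empirical frequencies of all these sets to within $\kappa/4$, if there is one. By Hoeffding's inequality, a block on which the state is constant is decoded correctly except with probability $2(10M)^2e^{-r\kappa^2/8}$. So both agents decode all constant blocks correctly except with probability $O(mM^2e^{-r\kappa^2/8})$. Assume that they do.

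A phase contains at most two distinct states and at most one non-constant block. Hence some state is output for two of its blocks, and any such state really occurred in that phase. Each agent keeps one such state per phase. With $F$ the exact solution, it acts as follows.

- If all kept states are equation states, it knows $c$ and $x$. It plays $\big(F_{P_{c,i}}(x\oplus d_{c,i})\big)_{i=1}^3$.
- Otherwise it knows the table $P$ and its color $i$. It reads each bit of $y=x\oplus d_{c,i}$ from a kept table state, or computes it from a kept equation state. It plays $F_P(y)$ in coordinate $i$ and 0 elsewhere.

If $\tau=T$, both agents play the same solution of (1). If $\tau<T$, both play $F_{P_{c,i}}(x\oplus d_{c,i})$ in coordinate $i$. In either case the loss is zero.

**Proof of (b).** Represent agent 2's sensor by drawing in advance an observation for each time and state. By averaging, fix these draws and both agents' random choices so that the expected loss is at most $\lambda$. Agent 2's action is now a function $b(\omega)$ of the path. Let $\lambda(\omega)$ be the expected loss given the path. For $P$ of color $i$, define

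$$F_P(y)=b_i(V(P,y))\in G.$$

Fix $c,x,i$ and write $\omega_\tau=\omega_{c,x,i,\tau}$. The paths $\omega_{\tau-1}$ and $\omega_\tau$ differ only at time $\tau$. By (2), agent 1's observations on the two paths can be coupled to coincide with probability at least $p$. On that event it takes the same action $a$ on both, and

$$\big(b_i(\omega_\tau)-b_i(\omega_{\tau-1})\big)^2\le2\big(a_i-b_i(\omega_\tau)\big)^2+2\big(a_i-b_i(\omega_{\tau-1})\big)^2.$$

Taking expectations over that event gives

$$p\,\big(b_i(\omega_\tau)-b_i(\omega_{\tau-1})\big)^2\le2\lambda(\omega_\tau)+2\lambda(\omega_{\tau-1}).$$

Now $\omega_T=E(c,x)$ and $\omega_0=V(P_{c,i},x\oplus d_{c,i})$. Taking square roots and summing over $\tau$,

$$\big|b_i(E(c,x))-F_{P_{c,i}}(x\oplus d_{c,i})\big|\le\frac{2\sqrt2}{\sqrt p}\sum_{\tau=0}^T\sqrt{\lambda(\omega_{c,x,i,\tau})}.$$

The triple $b(E(c,x))$ violates (1) by at most $\sqrt{\lambda(E(c,x))}$. So $F$ violates equation $c$ at $x$ by at most

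$$\frac{4}{\sqrt p}\sum_{i,\tau}\sqrt{\lambda(\omega_{c,x,i,\tau})}.$$

Sum over $c$ and average over $x$. There are $3M(T+1)$ equally likely triples $(c,i,\tau)$, so Jensen's inequality gives $\operatorname{res}(F)\le12M(T+1)\sqrt{\lambda/p}$. ∎

### A.4 Lemma 2: Boolean Periodic Systems

We use two known results.

- **Proof checking [19].** Every language in NEXP has a randomized polynomial-time verifier that makes polynomially many nonadaptive queries to a binary oracle. For members, some oracle is always accepted. For non-members, every oracle is accepted with probability at most $1/2$.
- **Routing [20].** Let $D=2m-1$ and $(j_1,\dots,j_D)=(1,\dots,m,\dots,1)$. Every permutation of $\{0,1\}^m$ is a composition of $D$ layers, where layer $k$ swaps some of the pairs $\{x,x\oplus e_{j_k}\}$.

Pad the number $Q$ of queries to a power of two. Let $x=(\rho,i)\in\{0,1\}^m$ consist of the verifier's coins $\rho$ and a query number $i$. A *packet* is a pair (address, bit). Write $z\preceq z'$ if $z=z'$ or if $z$ has the strictly smaller address. This is a partial order, and comparable packets with the same address have the same bit.

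Introduce packet-valued tables $Z_0,\dots,Z_D$ and $S_1,\dots,S_m$, stored bit by bit. Impose these conditions at each $x=(\rho,i)$:

1. $Z_0(x)$ carries the address of query $i$ on coins $\rho$. On coins $\rho$, the verifier accepts the bits of the $Q$ packets $Z_0(\rho,\cdot)$.
2. For each $k$, the multisets $\{Z_k(x),Z_k(x\oplus e_{j_k})\}$ and $\{Z_{k-1}(x),Z_{k-1}(x\oplus e_{j_k})\}$ are equal.
3. $S_k(x)=S_k(x\oplus e_j)$ for all $j\ge k$.
4. For each $k$, $Z_D(x)\preceq S_k(x)$ if $x_k=0$, and $S_k(x)\preceq Z_D(x)$ if $x_k=1$.

One polynomial-size circuit checks these conditions from $x$ and from table entries at fixed translates of $x$. Encode its gates by (3) and equate its output to 1.

For a member, fill $Z_0$ from an always-accepted oracle. Route the packets so that $Z_D$ is sorted by address in the lexicographic order of positions. Set $S_k(x)=Z_D(x_1,\dots,x_{k-1},0,1,\dots,1)$. Together with the gate values, this is an exact solution.

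Now take any Boolean tables with residual $\beta$. A violated equation contributes at least 1 to $\Delta(x)$, so the conditions hold outside a set of density at most $\beta$.

In each layer, on each pair satisfying condition 2, choose the swap or the identity so that the packets are carried correctly. Use the identity on the other pairs. The composition is a permutation $\sigma$, and $Z_D(\sigma(x))=Z_0(x)$ outside a set of density $D\beta$.

Next resample coordinates $k,\dots,m$ of a uniform $x$, one at a time. Every intermediate point is uniform, so by condition 3 the value of $S_k$ changes with probability at most $m\beta$. Fixing the resampled bits suitably gives a function $S'_k$ of $x_1,\dots,x_{k-1}$ that differs from $S_k$ on density at most $m\beta$.

Call $x$ *good* if the conditions hold at $x$ and $S_k(x)=S'_k(x)$ for all $k$. All but a fraction $(1+m^2)\beta$ of the points are good. If good points $x<x'$ first differ in coordinate $k$, then

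$$Z_D(x)\preceq S'_k(x)=S'_k(x')\preceq Z_D(x').$$

So a single oracle agrees with the packets $Z_D(x)$ at all good points.

Outside a set of density $(1+D+1+m^2)\beta=(m+1)^2\beta$, three things hold: condition 1 holds at $x$, $Z_0(x)=Z_D(\sigma(x))$, and $\sigma(x)$ is good. The verifier therefore accepts this oracle with probability at least $1-Q(m+1)^2\beta$. For a non-member, it follows that $\beta\ge1/(2Q(m+1)^2)$. Passing to normal form completes the proof. ∎

### A.5 Theorem 1: Global Optimality

Apply Lemma 1 with $G=\{0,1\}$ to the system of Lemma 2. Put

$$\lambda_0=\frac{p\,\delta^2}{(12M(T+1))^2},\qquad K=\lceil20n/\lambda_0\rceil.\tag{4}$$

Play $K$ independent rounds of the chain, so that $H=KT$. After each round but the last, move to an absorbing, reward-free failure state with probability $\ell/20$. At the end of the last round, pay $1-\ell/20$. All other rewards are zero, and all other actions have no effect.

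For a non-member, condition on the entire past at the start of a round. The agents' continuations form a legal joint policy for that round. By Lemma 1(b), its expected loss is at least $\lambda_0$. Hence $J^*\le(1-\lambda_0/20)^K\le2^{-n}$.

For a member, Lemma 1(a) gives $J^*\ge1-O(KmM^2e^{-r/32})$. Since $K\le\mathrm{poly}(n)\,r^2/p$, taking $r=\lceil C(n+\log(1/p))\rceil$ with $C$ large makes this at least $1-2^{-n}$. It also gives the stated bound on $H$.

A centralized controller sees $s_T$ and can choose $a=b$ with zero loss, so $J^c=1$. Membership in NEXP follows by guessing deterministic policies and summing over all trajectories. ∎

### A.6 Lemma 3: Fractional Periodic Systems

We reduce from the truth of a quantified 3-CNF formula in variables $X_1,\dots,X_\nu$, which is PSPACE-complete. We may assume that each variable occurs in at most five clauses, and at most once in each. To arrange this, replace its occurrences by fresh variables, link these to it by a chain of equivalences, and quantify them existentially in the innermost position.

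Work over a field $\mathbb F$ of size $q=2^h$. Following [23, 24], define polynomials $f_0,\dots,f_D$ on $\mathbb F^\nu$. Start from $f_0=1$ and multiply by the multilinear polynomial of each clause in turn. Then, for $j=\nu,\dots,1$, do the following.

- For each $l$ in turn, replace $f$ by $(1-X_l)f|_{X_l=0}+X_lf|_{X_l=1}$.
- Replace $f$ by $f|_{X_j=0}\,f|_{X_j=1}$ if $X_j$ is universal, and by $1-(1-f|_{X_j=0})(1-f|_{X_j=1})$ if it is existential.

The number $D$ of steps is polynomial. Every $f_k$ has degree at most five in each variable, and $f_D$ is the constant truth value of the formula. Choose $40D\le q<80D$. Identify $\mathbb F^\nu$ with $\{0,1\}^{h\nu}$ so that addition is $\oplus$.

Each step has the form $f_k(x)=\Gamma_k(g_x,u_x)$ for an efficiently computable $\Gamma_k$. Here $u_x\in\mathbb F^3$ lists three fixed coordinates of $x$, and

$$g_x(\xi)=f_{k-1}(x+\xi e_{j_k})$$

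for a fixed direction $j_k$. Indeed, a clause step uses $g_x(0)$. The other steps use the restrictions to $X_{j_k}=0$ and $X_{j_k}=1$, which are $g_x(x_{j_k})$ and $g_x(x_{j_k}+1)$.

Introduce tables $Y_{k,v}$ for $v\in\mathbb F$. Introduce tables $Z_{k,g,u}$ for $u\in\mathbb F^3$ and univariate $g$ of degree at most five. There are polynomially many. Impose $Y_{0,1}(x)=1$ and $Y_{D,0}(x)=0$. For all $k\ge1$, all $\xi,v\in\mathbb F$ and all $l\le3h$, impose

$$\sum_{g,u}Z_{k,g,u}(x)=1,\qquad \sum_{g,u:\ \mathrm{bit}_l(u)=1}Z_{k,g,u}(x)=\mathrm{bit}_l(u_x),\tag{5}$$

$$\sum_{g,u:\ g(\xi)=v}Z_{k,g,u}(x)=Y_{k-1,v}(x+\xi e_{j_k}),\tag{6}$$

$$\sum_{g,u:\ \Gamma_k(g,u)=v}Z_{k,g,u}(x)=Y_{k,v}(x).\tag{7}$$

If the formula is true, the indicators of $v=f_k(x)$ and of $(g,u)=(g_x,u_x)$ form an exact solution.

Now take $[0,1]$-valued tables with residual $\beta\le1$. Define

$$\mu_k=\mathbb E_x\,Y_{k,f_k(x)}(x),\qquad w_k=\mathbb E_x\sum_uZ_{k,g_x,u}(x).$$

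Use (6) with $v=g_x(\xi)$ and average over $x$ and $\xi$. A polynomial $g\ne g_x$ agrees with $g_x$ at no more than five points, and the expected total mass of $Z_k$ is at most $1+\beta\le 2$. Hence

$$\mu_{k-1}\le w_k+10/q+\beta.$$

By (5), the mass at $x$ on those $u$ whose $l$th bit is wrong is at most $2\Delta(x)$. So the expected mass on $u\ne u_x$ is at most $6h\beta$. Equation (7) with $v=f_k(x)$ then gives $\mu_k\ge w_k-(6h+1)\beta$.

Combining these bounds with $\mu_0\ge1-\beta$,

$$\mu_D\ge\tfrac34-\big(1+D(6h+2)\big)\beta.$$

If the formula is false, then $f_D=0$, and the equation $Y_{D,0}=0$ gives $\mu_D\le\beta$. Therefore $\beta\ge 3/\big(8+4D(6h+2)\big)$. Passing to normal form completes the proof. ∎

### A.7 Lemma 4: Equilibria of the Convex Game

Let $(a,b)$ be the final actions under a $\theta^2$-equilibrium, and let $(a^*,b^*)$ be those of a deterministic optimal joint policy. The chain is uncontrolled, so all four are defined on one probability space, with the same observations.

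Agent 1 can deviate as follows. It computes $(1-\theta)a+\theta a^*$ and rounds each coordinate at random to a neighboring grid point, without bias. The resulting change $u$ in its action has conditional mean $\theta(a^*-a)$, and $\mathbb E\|u\|_2^2\le3\theta^2+3\theta^2/4$.

The loss is quadratic, and its second-order term in either agent's action is at most $4\|u\|_2^2$. The deviation cannot lower the expected loss by more than $20\theta^2$. Thus

$$-20\theta^2\le\theta\,\mathbb E\big[\nabla_a\ell\cdot(a^*-a)\big]+15\theta^2,$$

where the gradient is taken at $(s_T,a,b)$. So $\mathbb E[\nabla_a\ell\cdot(a^*-a)]\ge-35\theta$. The same bound holds for agent 2.

The loss is a sum of squares of affine functions of $(a,b)$, so it is jointly convex. Therefore $\mathbb E\,\ell(s_T,a^*,b^*)\ge\mathbb E\,\ell(s_T,a,b)-70\theta$. ∎

### A.8 Theorem 2: Local Optimality

Use one round of Lemma 1 for the system of Lemma 3, with return $1-\ell/20$. Define $\lambda_0$ by (4). Choose a polynomially bounded $r$ for which the loss in Lemma 1(a) is at most $\lambda_0/4$. Set

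$$\theta=1/\lceil280/\lambda_0\rceil,\qquad G=\{0,\theta,\dots,1\},\qquad\varepsilon=\theta^2,\qquad v=1-\lambda_0/20.$$

For a non-member, Lemma 1(b) shows that every joint policy has loss at least $\lambda_0$, so $J\le v$. For a member, Lemma 4 shows that every $\varepsilon$-equilibrium has loss at most $\lambda_0/2$, so $J\ge v+\lambda_0/40\ge v+\varepsilon$.

For the upper bound, start from constant policies. While some agent can gain more than $\varepsilon$, replace the policy of the first such agent by a deterministic best response, with fixed tie-breaking. There are at most $1/\varepsilon$ replacements.

The policies need not be stored. Given subroutines for the previous policies, a best-response action and its value can be computed by depth-first backward induction on the agent's history tree. We use unnormalized values, which are sums over trajectories and have polynomially many bits. Each replacement adds one level of recursion that uses polynomial space. ∎

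### A.9 Theorem 3: Memory

Let $\mathrm{IP}(x)=\bigoplus_{j\le m/2}x_jx_{j+m/2}$. Encode by (3) a formula for IP with fewer than $m$ gates. This system has an exact solution.

Consider any $[0,1]$-valued tables, and a gate whose correct inputs at $x$ are $u,v$. By (3), the mass on indicators other than $I_{uv}$ is at most $|U-u|+|V-v|+4\Delta(x)$. Hence

$$|W-g(u,v)|\le|U-u|+|V-v|+6\Delta(x).$$

The output table thus has mean error at most $6m\operatorname{res}(F)$. Pass to normal form and let $P$ be the color-1 copy of the output table. For some $\delta\ge1/\mathrm{poly}(m)$, a residual of at most $\delta$ implies $\mathbb E_y|F_P(y)-\mathrm{IP}(y)|\le1/20$. With $\lambda_0$ as in (4), put

$$\lambda_1=\min\Big\{\lambda_0,\ \frac1{1200M(T+1)}\Big\}.$$

We claim that an expected loss of at most $\lambda_1$ in one round requires both agents to have more than $m/4-2$ bits of memory.

Fix randomness as in the proof of Lemma 1(b). This does not increase memory, since the rules may depend on time. On the path $V(P,y)$, agent 2 plays $b_1=F_P(y)$, which has mean error at most $1/20$. The paths $V(P,\cdot)$ have total probability at least $1/(3M(T+1))$, with $y$ uniform. On these paths, therefore,

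$$\mathbb E|a_1-b_1|\le\sqrt{3M(T+1)\lambda_1}\le1/20.$$

So either agent's first coordinate, rounded to a bit, equals $\mathrm{IP}(y)$ with probability at least $4/5$. Fix agent 1's sensor noise so that this remains true.

The rounded output of an agent with $B$ bits depends only on the second half of $y$ and on its memory at time $T/2$. That memory depends only on the first half of $y$. The inputs are thus partitioned into at most $2^{B+1}$ rectangles $X\times Y$ on which the output is constant. Lindsey's lemma [27] states that

$$\Big|\sum_{y\in X\times Y}(-1)^{\mathrm{IP}(y)}\Big|\le\sqrt{|X||Y|2^{m/2}}\le2^{3m/4}.$$

It follows that $3/5\le2^{B+1-m/4}$, so $B>m/4-2$. This proves the claim.

For (a), repeat the game as in Appendix A.5, with $\lambda_1$ for $\lambda_0$ and $m$ for $n$. Conditioned on the past, a $B$-bit agent is still a $B$-bit agent, so the claim applies in every round. For (b), choose the parameters as in Appendix A.8, with $\lambda_1$ for $\lambda_0$. Every $\varepsilon$-equilibrium then has loss at most $\lambda_1/2$, and the claim applies. ∎

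### A.10 Corollary 1 and Theorem 4

The return of given actors can be estimated to inverse-polynomial accuracy by simulation. For item 1, train on the instance of Theorem 2 several times and test whether some output has estimated return above $v+\varepsilon/2$. For item 2, a prover supplies the actors and the verifier runs the same test. This test is sound because every joint policy for a non-member has $J\le v$. Item 3 is the same argument applied to Theorem 1. The reverse inclusions follow from $\mathrm{BPP}\subseteq\mathrm{MA}\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}$.

For Theorem 4, Appendix A.3 proves Lemma 1 under (2), with $e^{-r\kappa^2/8}$ in place of $e^{-r/32}$. The state set, including the failure state, does not depend on $r$, $K$ or $G$. We can therefore fix the sensors first and then choose $r$, $K$ and $G$ as before, all of polynomial size. Apart from the claim $J^c=1$ and the explicit bound on $H$, no other step depends on the form of the sensors. ∎
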